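# The Asymptotically Exact Approximation Error of Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the maximal Kullback-Leibler divergence to the Restricted Boltzmann Machine (RBM) with $n$ visible and $m=2^{n-o(n)}$ hidden units, up to a term that vanishes as $n\to\infty$. It equals
$$-\log(1-2^{-\alpha})-2^{-\alpha}\log e+o(1),\qquad\text{where }\alpha=mn^2/2^n .$$
For every error tolerance between $2^{-o(n)}$ and $o(n)$ we obtain the necessary and sufficient number of hidden units up to a factor $1+o(1)$. The proof rests on a class of submodels of the RBM in which each hidden unit controls a hyperplane section of the cube.

## 1 Introduction

A Restricted Boltzmann Machine (RBM) is a network of $n$ visible and $m$ hidden binary units in which every interaction joins a visible unit to a hidden one. Summing over the hidden states gives the visible distribution
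$$q(x)=\frac1Z\exp(B^\top x)\prod_{i=1}^m\bigl(1+\exp(W_ix+C_i)\bigr),\qquad x\in\{0,1\}^n,$$
which depends on $d=nm+n+m$ real parameters. We write $\operatorname{RBM}_{n,m}$ for the closure of this family, and $D_{n,m}$ for the largest Kullback-Leibler divergence from a distribution on $\{0,1\}^n$ to $\operatorname{RBM}_{n,m}$.

Montúfar and Ay [2] showed that $D_{n,m}=0$ for $m\ge 2^{n-1}-1$. For smaller $m$, Montúfar, Rauh and Ay [1] proved
$$D_{n,m}\le n-\lfloor\log(m+1)\rfloor-\frac{m+1}{2^{\lfloor\log(m+1)\rfloor}},$$
which guarantees a fixed error with a number of hidden units of order $2^n$. Montúfar and Rauh [3] later showed that $O(2^n\log n/n)$ hidden units suffice for error zero. Applied to a subset of the visible units, their result gives
$$D_{n,m}\le \max\{0,\;n-\log m-\log\log m+\log\log\log m+O(1)\}.$$
This is the best published bound for large $m$ that we know. In the other direction, error zero requires $m\ge 2^n/(n+1)-1$ by parameter counting; see the review [4]. That argument gives no information about a prescribed positive error.

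In this paper we find the asymptotically exact trade-off between size and error. A tolerance of $\epsilon$ bits is first met at
$$m=(1+o(1))\,R(\epsilon)\,\frac{2^n}{n^2},\qquad R(\epsilon)=\log\sum_{k\ge0}\frac{k^ke^{-k}}{k!}\,2^{-\epsilon k}.$$
Like [1], we approximate the target within submodels defined by partitions of the cube. The blocks in [1] are faces. Ours are hyperplane sections adapted to the target, and each carries about $n^2$ bits of information about it.

Section 2 fixes the notation and describes the limit curve. Section 3 introduces the partitions, and Section 4 shows that RBMs contain the associated models. Section 5 states and proves the main theorem. A combinatorial result on hyperplane sections is proved in the Appendix.

## 2 Approximation Error

Throughout, $\log$ has base 2 and $0^0=1$. We put
$$D(p\|q)=\sum_xp(x)\log\frac{p(x)}{q(x)},\qquad D_{n,m}=\max_p\min_{q\in \operatorname{RBM}_{n,m}}D(p\|q).$$
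The error $D_{n,m}$ is non-increasing in $m$. Let $m_n(\epsilon)$ be the least $m$ with $D_{n,m}\le\epsilon$. Making $i$ visible units uniform and independent of the others costs at most $i$ bits, so
$$D_{n,m}\le D_{n-i,m}+i. \tag{1}$$

For non-negative vectors $t,u$ we write $|t|=\sum_it_i$ and
$$\rho(t,u)=\sum_i\Bigl(t_i\log\frac{t_i}{u_i}+(u_i-t_i)\log e\Bigr).$$
Each summand is non-negative, and $\rho(\lambda t,\lambda u)=\lambda\rho(t,u)$ for $\lambda>0$. Since $\ln|q|\le|q|-1$, every probability distribution $p$ satisfies
$$D\bigl(p\,\big\|\,q/|q|\bigr)\le\rho(p,q). \tag{2}$$

The limit curve is
$$\Delta(\alpha)=-\log(1-2^{-\alpha})-2^{-\alpha}\log e .$$
It is a decreasing bijection of $(0,\infty)$, and its inverse is the function $R$ above. To see this, recall the tree function identity [5]: for $0\le T<1$,
$$\Phi(z):=\sum_{k\ge0}\frac{k^k}{k!}z^k=\frac1{1-T}\qquad\text{at }z=Te^{-T}.$$
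The choice $T=1-2^{-\alpha}$ gives $z=2^{-\Delta(\alpha)}/e$, and hence
$$2^{R(\epsilon)}=\Phi(2^{-\epsilon}/e),\qquad R(\Delta(\alpha))=\alpha. \tag{3}$$
From $\Delta'(\alpha)=-2^{-\alpha}/(2^\alpha-1)$ we get
$$|\Delta(\alpha)-\Delta(\alpha')|\le|\log(\alpha/\alpha')|. \tag{4}$$
Expanding $\Delta$ at $0$ and at $\infty$ gives
$$R(\epsilon)\sim\frac{2^{-\epsilon}}{e\ln2}\quad(\epsilon\to\infty),\qquad R(\epsilon)=\tfrac12\log\tfrac1\epsilon+O(1)\quad(\epsilon\to0). \tag{5}$$
Together with continuity, this implies
$$R(\epsilon')\sim R(\epsilon)\qquad\text{whenever }|\epsilon'-\epsilon|=o(\min\{\epsilon,1\}). \tag{6}$$

## 3 Model Classes

### 3.1 Flat sets

We call $\mathcal Y\subseteq\{0,1\}^n$ *flat* if its real affine hull contains no further vertex of the cube. Equivalently, $\mathcal Y$ is the zero set in $\{0,1\}^n$ of a single affine function: take a generic linear combination of equations for the hull.

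Faces are flat, and so are Cartesian products of flat sets. The Hamming distance $\operatorname{dist}(\cdot,c)$ is an affine function on the cube. Hence the *sphere* $\{a:\operatorname{dist}(a,c)=1\}$ is flat. Its points are affinely independent.

The next lemma is a classical consequence of the Hamming code. It is familiar from Lupanov's work on circuits, and sphere covers were used for hyperplane covering in [6].

**Lemma 3.1.** *If $L$ is a power of two, then $\{0,1\}^L$ has a partition into spheres.*

**Proof.** Index the coordinates by the vectors $v\in\mathbf F_2^{\log L}$ and let $\sigma(a)=\sum_va_vv$. Every $a$ has exactly one neighbor $c$ with $\sigma(c)=0$, obtained by flipping the coordinate $\sigma(a)$. $\square$

Our main combinatorial tool says that every set that is not too sparse contains a large flat set. The proof is in the Appendix.

**Theorem 3.2.** *Let $\kappa=\kappa(n)\to\infty$ with $\kappa=o(n)$. Every $S\subseteq\{0,1\}^n$ with $|S|\ge2^{n-\kappa}$ contains a flat set with at least $(1-o(1))\,n^2/\kappa$ elements.*

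The sequence $\kappa(n)$ is arbitrary, so the error term is uniform over all $\kappa$ between any two such sequences.

### 3.2 Mixtures on flat partitions

For a flat set $\mathcal Y$, let $\mathcal E_{\mathcal Y}$ be the closure of the family of distributions on $\mathcal Y$ that are proportional to the exponential of an affine function. For a partition $\xi=\{\mathcal X_1,\dots,\mathcal X_t\}$ of the cube into flat sets, let $\mathcal M_\xi$ consist of all convex combinations of distributions $q_i\in\mathcal E_{\mathcal X_i}$. When the blocks are faces, these are the mixtures of products with disjoint supports from [1].

## 4 Distributions that RBMs can represent

Montúfar, Rauh and Ay showed that $t-1$ hidden units represent $\mathcal M_\xi$ when $\xi$ consists of $t$ faces. One unit per block also suffices for flat blocks, apart from a pool of units that all blocks share.

**Theorem 4.1.** *Let $\xi$ be a partition of $\{0,1\}^n$ into $t$ flat sets, on each of which the first $j$ coordinates are constant. If $m\ge t+2^{n-j}$, then $\mathcal M_\xi\subseteq\operatorname{RBM}_{n,m}$.*

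We will take $j\approx3\log n$, which makes the pool negligible. As in [1, 3], large weights are used to switch units on and off. Here a unit also produces an unwanted term on one side of its hyperplane, and the pool cancels all these terms at once.

**Proof of Theorem 4.1.** Write $x=(s,y)$ with $s\in\{0,1\}^j$. Then $\mathcal X_i=\{s_i\}\times\{y:g_i(y)=0\}$ for an affine function $g_i$. The RBM model is closed, so it suffices to treat strictly positive $q\in\mathcal M_\xi$. On $\mathcal X_i$ we then have $\ln q(s,y)=c_i(y)$ with $c_i$ affine.

A hidden unit with affine input $a$ adds $\varphi(a)=\ln(1+e^a)$ to the unnormalized log-probability. For $i=1,\dots,t$ use the input
$$a_i(s,y)=M^3g_i(y)-M^2\operatorname{dist}(s,s_i)+M+c_i(y),$$
and let $M\to\infty$. Up to $o(1)$, the value $\varphi(a_i)$ is $a_i$ where $g_i(y)>0$, is $M+c_i(y)$ on $\mathcal X_i$, and is $0$ elsewhere. Therefore
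$$\sum_i\varphi(a_i)=M+\ln q+G+o(1),\qquad G(s,y):=\sum_{i:\,g_i(y)>0}a_i(s,y).$$
For fixed $y$, the function $G$ is affine in $s$, and $G=O(M^3)$. For every $y_0\in\{0,1\}^{n-j}$ add a unit with the affine input
$$M^4-G(s,y_0)-M^5\operatorname{dist}(y,y_0).$$
Together these units contribute $M^4-G(s,y)+o(1)$. The total is $\ln q+M+M^4+o(1)$, so the visible distribution converges to $q$. $\square$

## 5 The Maximal Approximation Error of RBMs

**Theorem 5.1.**

*(a) If $n\to\infty$ and $2^{-o(n)}\le\epsilon\le o(n)$, then*
$$m_n(\epsilon)=(1+o(1))\,R(\epsilon)\,\frac{2^n}{n^2}.$$

*(b) Let $d=nm+n+m$. As $m\to\infty$, uniformly in $n$,*
$$\Delta\Bigl(\frac{d\log d}{2^n}\Bigr)-o(1)\;\le\; D_{n,m}\;\le\;\Delta\Bigl(\frac{m\log^2m}{2^n}\Bigr)+o(1).$$
*In particular, if $\log m\sim n$, then $D_{n,m}=\Delta(mn^2/2^n)+o(1)$.*

For example, about $0.381\cdot2^n/n^2$ hidden units are necessary and sufficient for an error of one bit. Some further values are:

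| $mn^2/2^n$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $\lim D_{n,m}$ | $1.439$ | $0.751$ | $0.279$ | $0.054$ | $0.003$ |

When $m\log^2m=o(2^n)$, the upper bound in (b) reads
$$D_{n,m}\le n-\log m-2\log\log m-\log(e\ln2)+o(1).$$

The proof uses three lemmas. The first gives the lower bounds. It compares Shtarkov sums [7], whose connection with $\Phi$ is well known in universal coding [8].

**Lemma 5.2.** *For all $n,m$ and all $\eta>0$,*
$$2^nR(D_{n,m}+\eta)\le d\log d+(d+1)\log\frac1{1-2^{-\eta}}.$$

**Proof of Lemma 5.2.** Consider $N$ independent samples of the joint state of the visible and hidden units. Their probability depends only on $d$ sufficient statistics, each with values in $\{0,\dots,N\}$. If $c$ sequences share the same statistics, each of them has probability at most $1/c$, for every parameter $\theta$. Bounding the supremum of a sum over hidden states by the sum of the suprema gives
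$$\sum_{x_1,\dots,x_N}\ \sup_\theta\prod_{i=1}^N q_\theta(x_i)\le(N+1)^d .$$
Let $D=D_{n,m}$, and let $\hat p$ be the empirical distribution of $x_1,\dots,x_N$. By the definition of $D$, the supremum is at least $2^{-ND}\prod_i\hat p(x_i)$.

Let $b_N$ be the coefficient of $z^N$ in $\Phi(z)^{2^n}$. Grouping the sequences by their empirical distribution shows that
$$\sum_{x_1,\dots,x_N}\prod_i\hat p(x_i)=\frac{N!}{N^N}\,b_N\ge e^{-N}b_N .$$
Thus $b_N\le(N+1)^d(e2^D)^N$. Now evaluate at $z=2^{-D-\eta}/e$, using (3) and $(N+1)^d\le d!\binom{N+d}{d}$:
$$2^{2^nR(D+\eta)}\le\sum_{N\ge0}(N+1)^d2^{-\eta N}\le\frac{d!}{(1-2^{-\eta})^{d+1}}.\qquad\square$$

The second lemma builds a code for short pieces of the target. It uses the standard device of describing a vector by the index of the first good word in a random list; see [9]. Coverings of the simplex by divergence balls are studied in [10]. We draw the words from a distribution for which the relevant expectation can be computed exactly.

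**Lemma 5.3.** *Let $\epsilon>0$ and $\alpha=R(\epsilon)$. Let $K,L$ be positive integers and $\ell^*=L\log K+2L$. Let $\mathcal T$ be a set of at most $2^n$ vectors in $[0,K)^L$. There is a finite family of words $u\in(0,\infty)^L$ with lengths $\ell(u)\in[0,\ell^*]$ and $\sum_u2^{-\ell(u)}\le\ell^*+2$, such that every $t\in\mathcal T$ has a word $u$ with*
$$\ell(u)+\rho(t,u)\le\Lambda+\log\bigl(8n(\Lambda+2)\bigr),\qquad\Lambda:=\alpha L+\epsilon|t| .$$

**Proof of Lemma 5.3.** There is a real random variable $X$, with a totally skewed $1$-stable law, such that $\mathbf Ee^{-tX}=t^t$ for all $t\ge0$ [11, Proposition 1.2.12]. Put $z=2^{-\epsilon}/e$ and $V=ze^{-X}$. Then $\mathbf EV^t=(zt)^t$, and so $\mathbf Ee^V=\Phi(z)=2^\alpha$.

Let $U$ have density $2^{-\alpha}e^v$ with respect to the law of $V$. For scalars we have $2^{-\rho(t,u)}=(eu/t)^te^{-u}$, whence
$$\mathbf E\,2^{-\rho(t,U)}=2^{-\alpha}(e/t)^t(zt)^t=2^{-\alpha-\epsilon t}\qquad\text{for all }t\ge0.$$

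Let $u_1,u_2,\dots$ be independent words whose $L$ entries are independent copies of $U$. Fix $t\in\mathcal T$ and put $I=\lceil\Lambda\rceil+1$. Then
$$2^{-\Lambda}=\mathbf E\,2^{-\rho(t,u_1)}\le2^{-I}+\sum_{i=1}^I2^{1-i}\Pr[\rho(t,u_1)\le i].$$
Hence some $i$ satisfies $\pi:=\Pr[\rho(t,u_1)\le i]\ge2^{i-\Lambda}/(4I)$. Except with probability $e^{-n}$, there is an index $J\le\lceil n/\pi\rceil\le 2n/\pi$ with $\rho(t,u_J)\le i$, and then
$$\log J+\rho(t,u_J)\le\Lambda+\log(8nI).$$
Since $2^ne^{-n}<1$, we can fix a list for which this holds for every $t\in\mathcal T$.

Keep the words $u_J$ with $\log J\le\ell^*$, and give $u_J$ the length $\log J$. Add all words of $\{1,\dots,K\}^L$, each with length $L\log K$. Then $\sum2^{-\ell(u)}\le\ell^*+2$. If the word found for $t$ was discarded, use the word with entries $\lfloor t_i\rfloor+1$ instead. It has $\rho(t,u)\le L\log e$, so $\ell(u)+\rho(t,u)\le\ell^*<\log J$. $\square$

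The third lemma realizes this code in an RBM, at $(1-o(1))n^2$ bits per hidden unit.

**Lemma 5.4.** *If $n-\epsilon\to\infty$ and $\epsilon\ge2^{-o(n)}$, then $m_n(\epsilon)\le(1+o(1))\,R(\epsilon)\,2^n/(n-\epsilon)^2$.*

**Proof of Lemma 5.4.** By passing to subsequences we may assume that $\epsilon$ is bounded or tends to infinity. Suppose first that it is bounded. By (6), it suffices to reach the error $(1+2/n)\epsilon$ with the stated number of units. By (5), $\alpha=R(\epsilon)$ is bounded away from zero, $\alpha=o(n)$, and $\log(1/\epsilon)\le O(\alpha)$. Fix a target $p$. All estimates below are uniform in $p$.

*Step 1: Cells.* Let $j=\lceil3\log n\rceil$, and let $L$ be the largest power of two not exceeding $\sqrt{n/\alpha}$. Then
$$L=O(\sqrt n),\qquad \log n=o(\alpha L),\qquad L(\alpha+\log n)=o(n).$$
Write $x=(s,a,y)$, where the three parts have $j$, $L$ and $n'=n-j-L\sim n$ coordinates. Partition $\{0,1\}^L$ into spheres $\Sigma$ by Lemma 3.1. The sets $\{s\}\times\Sigma\times\{y\}$ partition the cube into $2^n/L$ *cells* of size $L$.

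Call a cell $C$ *light* if $p(C)\le n^32^{-n}$. The other cells contain at most $L2^n/n^3=o(2^n/n^2)$ points in total.

*Step 2: A codebook.* Consider the scales $\tau=(1+1/n)^i/n$ for $i=0,1,\dots$, up to the first one with $\tau\ge n^2$. There are $O(n\log n)$ of them. For each scale, apply Lemma 5.3 to the vectors $t=(\tau2^n/\epsilon)\,p|_C$ of the light cells. These satisfy $\epsilon|t|\le2n^5$. So we can take $K=\lceil3n^5/\epsilon\rceil$, which gives $\ell^*=o(n)$.

Divide the words by $\tau2^n/\epsilon$, pool the families, and add $O(\log n)$ to all lengths. The result is a codebook with $\sum_u2^{-\ell(u)}\le1$ and $\max_u\ell(u)=o(n)$. For every light cell $C$ and every scale $\tau$, it contains a word $u$ with
$$\ell(u)+\frac{\tau2^n}{\epsilon}\rho(p|_C,u)\le\alpha L+c_0\log n+\tau2^np(C), \tag{7}$$
where $c_0$ is a constant.

*Step 3: Choice of the words.* Start with every light cell using its word for the smallest scale. Move the cells to the next scale one at a time, and repeat. At each moment the cells use at most two consecutive scales, the smaller of which we call $\tau$. Let $\ell_{\rm tot}$ and $\rho_{\rm tot}$ be the sums of $\ell(u)$ and of $\rho(p|_C,u)$ over the light cells. Summing (7) gives
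$$\ell_{\rm tot}+\tau2^n\frac{\rho_{\rm tot}}\epsilon\le\Gamma+\tau2^n\Bigl(1+\frac1n\Bigr),\qquad\Gamma:=2^n\Bigl(\alpha+\frac{c_0\log n}L\Bigr)\sim\alpha2^n. \tag{8}$$

Stop as soon as $\ell_{\rm tot}\ge\Gamma$, or when all cells have reached the last scale. In the first case (8) gives $\rho_{\rm tot}\le(1+1/n)\epsilon$. In the second case $\tau\ge n^2$, and (8) gives $\rho_{\rm tot}\le(1+2/n)\epsilon$.

In both cases $\ell_{\rm tot}\le\Gamma+2^{n+1}/n\sim\alpha2^n$. If we stop at the start, this follows from (8) with $\tau=1/n$. Otherwise it holds because one move changes $\ell_{\rm tot}$ by $o(n)$.

Let $q$ equal the chosen word on each light cell, and let $q=p$ on the other cells. By (2),
$$D\bigl(p\,\big\|\,q/|q|\bigr)\le(1+2/n)\epsilon.$$

*Step 4: A flat partition.* Fix $s$, $\Sigma$ and a word $u$. Let $S\subseteq\{0,1\}^{n'}$ be the set of those $y$ whose cell is light and uses $u$. Put $\kappa=\ell(u)+3\log n$. As long as at least $2^{n'-\kappa}$ points of $S$ remain, use Theorem 3.2 to remove a flat set $F$ with at least $(1-o(1))n^2/\kappa$ points.

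Each set $\{s\}\times\Sigma\times F$ becomes a block. It is flat, and on it $q$ depends only on $a\in\Sigma$. Since $\Sigma$ is affinely independent, $\ln q$ is affine on the block.

A cell with word $u$ accounts for at most $(1+o(1))(\ell(u)+3\log n)/n^2$ blocks. Over all $s,\Sigma,u$, the number of these blocks is therefore at most
$$\frac{1+o(1)}{n^2}\Bigl(\ell_{\rm tot}+\frac{2^n}{L}\,3\log n\Bigr)\le(1+o(1))\,\alpha\,\frac{2^n}{n^2}.$$
For each pair $(s,\Sigma)$, at most $\sum_u2^{n'-\ell(u)}/n^3\le2^{n'}/n^3$ light cells are left over. Make each of them a block, and split the cells that are not light into singletons. This adds $o(2^n/n^2)$ blocks.

We have obtained a flat partition $\xi$ with $q/|q|\in\mathcal M_\xi$, and $s$ is constant on its blocks. Since $2^{n-j}\le2^n/n^3$, Theorem 4.1 completes the case of bounded $\epsilon$.

*Step 5: Large tolerances.* Let $\epsilon\to\infty$. Fix a positive integer $k$, and put $i=\lfloor\epsilon\rfloor-k$ and $\epsilon'=\epsilon-i\in[k,k+1)$. By (1) and the bounded case,
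$$m_n(\epsilon)\le m_{n-i}(\epsilon')\le(1+o(1))\,\frac{R(\epsilon')2^{\epsilon'}}{R(\epsilon)2^{\epsilon}}\cdot\frac{R(\epsilon)2^n}{(n-\epsilon)^2}.$$
By (5), the first fraction is arbitrarily close to one when $k$ is large. $\square$

**Proof of Theorem 5.1.** (a) The upper bound is Lemma 5.4. For the lower bound, apply Lemma 5.2 with $m=m_n(\epsilon)\le2^{n-1}$ and $\eta=\min\{\epsilon,1\}/n$. Here $\log d\le(1+o(1))n$ and $\log(1/\eta)=o(n)$, so
$$2^nR(\epsilon+\eta)\le(1+o(1))(m+1)n^2 .$$
The claim follows from (6), since $R(\epsilon)2^n/n^2\to\infty$.

(b) Lemma 5.2 with $\eta=1/\log d$ gives $R(D_{n,m}+\eta)\le(1+o(1))\,d\log d/2^n$. Applying $\Delta$ and (4) proves the lower bound.

For the upper bound we may assume $m<2^{n-1}$, since otherwise $D_{n,m}=0$. Let $a=m\log^2m/2^n$, fix $\theta>0$, and put $\epsilon=\Delta(a)+\theta$. By (4) and $\Delta(1)<1$,
$$R(\epsilon)\le2^{-\theta}a,\qquad \Delta(a)\le1+\max\{0,\log(1/a)\}\le 1+n-\log m .$$
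Thus $n-\epsilon\ge\log m-1-\theta$. Lemma 5.4 now gives $m_n(\epsilon)\le(1+o(1))2^{-\theta}m\le m$ for large $m$, which means $D_{n,m}\le\Delta(a)+\theta$.

Finally, if $\log m\sim n$, then $d\log d\sim m\log^2m\sim mn^2$, and (4) gives the last assertion. $\square$

## 6 Conclusion

We have shown that the maximal approximation error of an RBM follows the curve $\Delta$ on the scale of $2^n/n^2$ hidden units. Any fixed positive error can therefore be reached with fewer units, by a factor of order $n$, than error zero requires.

The proof of Lemma 5.2 uses only that the joint model has $d$ sufficient statistics with values in $\{0,1\}$. It thus applies to Boltzmann machines with any interaction graph. For the tolerances in Theorem 5.1(a), none of them needs asymptotically fewer weights and biases than the RBM.

Two questions remain open here. For $m=2^{\beta n}$ with fixed $0<\beta<1$, the bounds in Theorem 5.1(b) differ by $\log(1/\beta)+o(1)$. Also, our construction is asymptotic and uses very large weights, so it does not show how closely small or trained networks approach the curve.

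## References

[1] G. Montúfar, J. Rauh, N. Ay. Expressive power and approximation errors of restricted Boltzmann machines. *NIPS 24*, 2011. Corrected version: arXiv:1406.3140.

[2] G. Montúfar, N. Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation* 23, 2011.

[3] G. Montúfar, J. Rauh. Hierarchical models as marginals of hierarchical models. *Int. J. Approximate Reasoning* 88, 2017. arXiv:1508.03606.

[4] G. Montúfar. Restricted Boltzmann machines: introduction and review. arXiv:1806.07066.

[5] R. Corless, G. Gonnet, D. Hare, D. Jeffrey, D. Knuth. On the Lambert W function. *Adv. Comput. Math.* 5, 1996.

[6] J. Aaronson, C. Groenland, A. Grzesik, T. Johnston, B. Kielak. Exact hyperplane covers for subsets of the hypercube. *Discrete Math.* 344, 2021.

[7] Yu. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission* 23, 1987.

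[8] W. Szpankowski, M. Weinberger. Minimax redundancy for large alphabets. *ISIT*, 2010.

[9] I. Kontoyiannis, J. Zhang. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Trans. Inform. Theory* 48, 2002.

[10] J. Tang. *Divergence Covering*. PhD thesis, MIT, 2022.

[11] G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[12] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47, 1988.

[13] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[14] W. T. Gowers, B. Green, F. Manners, T. Tao. Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244.

[15] J. Bourgain, A. Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbf F_p)$. *Ann. of Math.* 167, 2008.

[16] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.

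## A Appendix

We prove Theorem 3.2. The set $S$ is viewed as a bipartite graph, and the flat set will be a union of complete bipartite subgraphs $A_g\times B_g$. As in the Kővári–Sós–Turán argument, $A_g$ is chosen among the common neighbors of $B_g$.

The main difficulty is to keep other vertices of the cube out of the affine hull. Odlyzko [12] solved this problem for uniformly random points. Our points come from exponentially sparse sets, which calls for a different argument.

In this appendix $p$ is an odd prime, and binary vectors are also regarded as vectors over $\mathbf F_p$. A *unit vector* is a standard basis vector. Reduction modulo $p$ cannot increase the rank, which gives:

**(T)** If integer vectors are linearly independent modulo $p$, then they are independent over $\mathbf R$, and every integer vector in their real span lies in their span modulo $p$.

### A.1 Two lemmas

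Call a list $b_1,\dots,b_M\in\{0,1\}^k$ *generic* if the following hold over $\mathbf F_p$:

1. Every nontrivial linear combination of $\mathbf 1,b_1,\dots,b_M$ has more than $k/4$ nonzero entries.
2. If $\sum_i\lambda_ib_i\in\{0,1\}^k$, then $\lambda$ is zero or a unit vector.

The empty list is generic. By (T), a generic list is linearly independent over $\mathbf R$ and forms a flat set.

**Lemma A.1.** *A generic list of length $M$ stays generic when $b$ is appended, for all but at most $2p^{M+1}2^{0.82k}$ points $b\in\{0,1\}^k$.*

**Proof.** If condition 1 fails, then $b$ is within Hamming distance $k/4$ of one of the $p^{M+1}$ vectors spanned by $\mathbf 1,b_1,\dots,b_M$. Each of these vectors accounts for at most $\sum_{i\le k/4}\binom ki\le2^{0.82k}$ points.

If condition 2 fails, then $w+ab\in\{0,1\}^k$ for some $w$ in the span of the list and some $a\ne0$, with $(w,a)\neq(0,1)$. Both values of the $j$-th entry of $b$ are possible only if $a=1$ and $w_j=0$, or if $a=-1$ and $w_j=1$. By condition 1, applied to $w$ or to $w-\mathbf 1$, this happens for fewer than $3k/4$ indices $j$. So each pair $(w,a)$ accounts for at most $2^{3k/4}$ points. $\square$

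We use two known results about nonempty sets $A\subseteq\mathbf F_p^f$, for $K\ge2$:

- *Balog–Szemerédi–Gowers theorem* [13, Section 2.5]. If $a_1+a_2=a_3+a_4$ has at least $|A|^3/K$ solutions in $A$, then some $A'\subseteq A$ satisfies $|A'|\ge K^{-O(1)}|A|$ and $|A'+A'|\le K^{O(1)}|A'|$.
- *Polynomial Freiman–Ruzsa theorem* [14, Theorem 1.1]. If $|A+A|\le K|A|$, then $A$ is covered by $(2K)^{O(p^3)}$ cosets of a subspace of size at most $|A|$.

The next proof follows the flattening method of Bourgain and Gamburd [15].

**Lemma A.2.** *Given $p$ and $\beta,\eta>0$, there is an integer $s$ such that the following holds for all large $n$ and all $f\le n$. If a distribution $\mu$ on $\mathbf F_p^f$ satisfies $\mu(F)\le2^{-\beta\operatorname{codim}F}$ for every affine subspace $F$, then its $s$-fold convolution satisfies $\max_x\mu^{*s}(x)\le p^{-f+\eta n}$.*

**Proof.** Let $I$ be a large constant and $K=8p^{n/(2I)}$. The squared $\ell_2$-norm of any distribution lies in $[p^{-n},1]$. So for some $0\le i<I$, the distribution $\nu=\mu^{*2^i}$ satisfies
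$$\|\nu*\nu\|_2\ge8\sqrt q/K,\qquad q:=\|\nu\|_2^2 .$$
Let $A=\{x:q/K^2\le\nu(x)\le Kq\}$ and $\nu'=\nu1_A$. The part of $\nu$ above this range has $\ell_1$-norm at most $1/K$. The part below it has $\ell_2$-norm at most $\sqrt q/K$. Young's inequality gives $\|(\nu-\nu')*\nu\|_2\le2\sqrt q/K$.

Since $\nu*\nu\le\nu'*\nu'+2(\nu-\nu')*\nu$ pointwise, we get $\|\nu'*\nu'\|_2\ge4\sqrt q/K$. Hence the number of additive quadruples in $A$ is
$$\|1_A*1_A\|_2^2\ge K^{-6}q^{-3}.$$
This number is at most $|A|^3$, so $|A|\ge K^{-2}/q$. We also have $|A|\le K^2/q$, so the number is at least $K^{-12}|A|^3$.

The two quoted theorems yield a subspace $H$ with $|H|\le|A|$ and a coset of $H$ that contains at least $K^{-C}|A|$ points of $A$, where $C=C(p)$. This coset has $\nu$-measure at least $K^{-C-4}$. As a mixture of translates of $\mu$, the distribution $\nu$ inherits the hypothesis. Therefore $\operatorname{codim}H\le(C+4)\log K/\beta$, and
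$$q\le K^2/|H|\le K^2p^{-f+(C+4)\log K/\beta}.$$
This is at most $p^{-f+\eta n}$ if $I$ and then $n$ are large. Finally, $\max(\nu*\nu)\le q$ by Cauchy–Schwarz, and further convolutions do not increase the maximum. Take $s=2^I$. $\square$

### A.2 Proof of Theorem 3.2

Fix $0<\gamma<1/10$. For large $n$ we find a flat subset of $S$ of size at least $(1-10\gamma)n^2/\kappa$.

Put $J=\lceil\gamma^{-2}\rceil$, $\delta=\gamma^2/J$ and $\beta=\delta/4$. Choose an odd prime $p$ so large that $r_0=\lceil2\log p/\delta\rceil$ satisfies $\log_p(r_0+1)\le1/J$. Put $\eta=1/(Jr_0)$, and take $s$ from Lemma A.2. All these numbers are independent of $n$. Further, let
$$k=\lfloor\gamma n\rfloor,\qquad n'=n-k,\qquad c=\lceil\gamma n/\kappa\rceil .$$
Then $c=o(n)$ and $c(\kappa+1)=\gamma n+o(n)$.

Write points as $(y,b)\in\{0,1\}^{n'}\times\{0,1\}^k$, and put $S_y=\{b:(y,b)\in S\}$. The set $Y=\{y:|S_y|\ge2^{k-\kappa-1}\}$ has at least $2^{n'-\kappa-1}$ elements. For a list $B$ let $N(B)=\{y\in Y:B\subseteq S_y\}$.

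**Step 1: A greedy construction.** We construct lists $B_1,B_2,\dots$ whose concatenation is generic, subspaces $0=U_0\subset U_1\subset\cdots$ of $\mathbf F_p^{n'}$, and sets $Y_g\subseteq N(B_g)$.

The construction runs through phases $T=J,J-1,\dots,1$. Suppose we are in phase $T$ and $g-1$ steps have been made in total. We look for a list $B_g$ of length $Tc$ such that the concatenation stays generic and $N(B_g)$ meets at least $2^{\delta n}$ cosets of $U_{g-1}$. If there is none, the phase ends, and $V_T$ denotes the current subspace.

If there is one, let $N'\subseteq N(B_g)$ contain one point from each of these cosets. Choose an affine subspace $F\subseteq\mathbf F_p^{n'}$ that is invariant under translation by $U_{g-1}$, and a face $Q_g$ of the cube, so as to maximize
$$|N'\cap F\cap Q_g|\;2^{-\beta(\dim F+\dim Q_g)}.$$
This is the usual way of passing to a spread subfamily; compare [16]. Let $Y_g=N'\cap F\cap Q_g$, let $U_g$ be the direction space of $F$, and put $f_g=\dim U_g-\dim U_{g-1}$.

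Comparison with the whole space and the whole cube gives $|Y_g|\ge2^{\delta n-2\beta n}=2^{\delta n/2}$. Maximality also gives:

- **(S1)** A $U_{g-1}$-invariant affine subspace of codimension $i$ in $F$ contains at most a fraction $2^{-\beta i}$ of $Y_g$.
- **(S2)** A face of codimension $i$ in $Q_g$ contains at most a fraction $2^{-\beta i}$ of $Y_g$.

The points of $Y_g$ are distinct modulo $U_{g-1}$, so $p^{f_g}\ge2^{\delta n/2}$. The total number $r$ of steps is therefore at most $r_0$, and the concatenated list has length $o(n)$.

**Step 2: The subspaces grow fast enough.** We claim that
$$\sum_{g=1}^r|B_g|f_g\ge(1-6\gamma)\,cn/\gamma. \tag{9}$$
Put $V_0=\mathbf F_p^{n'}$ and $V_{J+1}=0$, so that $V_0\supseteq V_1\supseteq\dots\supseteq V_{J+1}$. With $v_T=\dim V_T$, the left side of (9) equals
$$c\sum_{T=1}^JT(v_T-v_{T+1})=c\sum_{T=1}^Jv_T.$$

Let $y$ be uniform on $Y$. Given $y$, let $b_1,b_2,\dots$ be independent and uniform on $S_y$. Put $\mathbf b_T=(b_1,\dots,b_{Tc})$ and $z_T=y\bmod V_T$. Write $H$ for entropy, $I$ for mutual information, and $h_T=H(z_T)$.

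We have $|S_y|\ge2^{k-o(n)}$. So by Lemma A.1, with probability $1-o(1)$ the list $\mathbf b_T$ is a generic extension of the list present at the end of phase $T$. In that case $N(\mathbf b_T)$, which contains $y$, meets fewer than $2^{\delta n}$ cosets of $V_T$. Hence
$$H(z_T\mid\mathbf b_T)\le\delta n+o(n). \tag{10}$$

For any function $z$ of $y$, the quantity
$$I(y;b_{i+1}\mid b_1,\dots,b_i,z)=H(b_{i+1}\mid b_1,\dots,b_i,z)-H(b_1\mid y)$$
is at most $\kappa+1$, and by exchangeability it is non-increasing in $i$. Thus $I(y;\mathbf b_T\mid z)/T$ is non-increasing in $T$.

Put $a_0=c(\kappa+1)$ and $a_T=I(y;\mathbf b_T\mid z_T)/T\ge0$. Since $z_{T-1}$ is a function of $z_T$, the chain rule and (10) give, for $1\le T\le J$,
$$Ta_{T-1}\ge I(y;\mathbf b_T\mid z_{T-1})=I(z_T;\mathbf b_T\mid z_{T-1})+Ta_T\ge h_T-h_{T-1}-\delta n-o(n)+Ta_T .$$
Dividing by $T$ and summing, we obtain
$$\sum_{T=1}^J\frac{h_T-h_{T-1}}T\le\gamma n+J\delta n+o(n). \tag{11}$$

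Since $h_0=0$, the left side of (11) is a convex combination of $h_1,\dots,h_J$. A coset of $V_T$ projects injectively onto some set of $v_T$ coordinates, so it contains at most $2^{v_T}$ binary vectors. Consequently $h_T\ge n'-v_T-\kappa-1$.

Put $x_T=v_{T-1}-v_T\ge0$ for $1\le T\le J+1$. Substituting the bound on $h_T$ into (11) and using $x_{J+1}\le n$ yields
$$\sum_{T=1}^{J+1}\frac{x_T}T\le\gamma n+J\delta n+\frac nJ+o(n)\le(1+3\gamma)\gamma n .$$
We have $\sum_T x_T=n'$ and $\sum_T Tx_T=n'+\sum_{T=1}^Jv_T$. By Cauchy–Schwarz,
$$\sum_{T=1}^Jv_T\ge\frac{(n')^2}{(1+3\gamma)\gamma n}-n\ge(1-6\gamma)\frac n\gamma,$$
which proves (9).

**Step 3: The number of points.** Let $M_g$ be the largest number of binary vectors that lie in one coset of $U_g$ and are distinct modulo $U_{g-1}$. Choose such a set for every $g$. The sums of one vector from each set are pairwise distinct, as one sees from the largest index at which two choices differ. These sums lie in $\{0,\dots,r\}^{n'}$, so $\prod_gM_g\le(r+1)^n$. Define
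$$N_g=\max\{0,\lfloor f_g-\log_pM_g-2\eta n\rfloor\}.$$
By (9) and the choice of $p$ and $\eta$,
$$\sum_g|B_g|N_g\ge(1-6\gamma)\frac{cn}\gamma-Jc\bigl(n\log_p(r+1)+2r\eta n+r\bigr)\ge(1-10\gamma)\frac{cn}{\gamma}\ge(1-10\gamma)\frac{n^2}\kappa . \tag{12}$$

**Step 4: Random points span no other vertices.** For $1\le g\le r$ and $1\le i\le N_g$, choose $y_{gi}\in Y_g$ uniformly and independently. There are at most $n$ of these points. We show that with probability $1-o(1)$:

$(*)$ *Let $\lambda=(\lambda_{gi})$ be a vector over $\mathbf F_p$ whose group sums $\sigma_g=\sum_i\lambda_{gi}$ form a unit vector $\sigma$. If $\sum_{g,i}\lambda_{gi}y_{gi}\in\{0,1\}^{n'}$, then $\lambda$ is a unit vector.*

*Small supports.* First consider vectors $\lambda$ with fewer than $ps$ nonzero entries in each group. There are $n^{O(1)}$ of them. If $\sigma$ is a unit vector and $\lambda$ is not, then some group $g$ has two nonzero coefficients $a,a'$. Let $y,y'$ be the corresponding points, and condition on all other points. The event to be excluded is $w+ay+a'y'\in\{0,1\}^{n'}$, for a fixed $w$.

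Both values of $y'_j$ are permitted only if $2(w_j+ay_j)+a'=1$, and this holds for at most one value of $y_j$. So there is a point $y^*\in Q_g$, determined by $w,a,a'$, such that at most one value of $y'_j$ is permitted whenever $y_j\ne y_j^*$.

Fix $\theta>0$ with $\sum_{i\le\theta n}\binom ni\le2^{\delta n/4}$. Since $|Y_g|\ge2^{\delta n/2}$, the event $\operatorname{dist}(y,y^*)\le\theta n$ has probability at most $2^{-\delta n/4}$. Outside this event, $y'$ must lie in a face of codimension more than $\theta n$ in $Q_g$. By (S2), that has probability at most $2^{-\beta\theta n}$. A union bound over $\lambda$ settles this case.

*Large supports.* Now let $g$ be the last group with at least $ps$ nonzero entries. Fix $g$, $\sigma$, and the coefficients in the groups $h\ge g$. For each $g$ there are at most $n^{O(1)}p^{N_g}$ choices. Condition on the points in the groups $h>g$, and fix base points $y_h^0\in Y_h$ for all $h$.

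For $h<g$ we have $Y_h-y^0_h\subseteq U_h\subseteq U_{g-1}$. So, whatever the coefficients of the earlier groups are,
$$\sum_{h,i}\lambda_{hi}y_{hi}\equiv w+\sum_i\lambda_{gi}(y_{gi}-y_g^0)\pmod{U_{g-1}},$$
where $w=\sum_{h\le g}\sigma_hy_h^0+\sum_{h>g}\sum_i\lambda_{hi}y_{hi}$ is fixed.

The left side lies in $w+U_g$. If it is binary, then the last sum on the right must take one of at most $M_g$ prescribed values in $U_g/U_{g-1}$. At least $s$ of the nonzero coefficients $\lambda_{gi}$ are equal. By (S1) and Lemma A.2, each prescribed value therefore has probability at most $p^{-f_g+\eta n}$.

Since $N_g>0$ in this case, the total probability for this $g$ is at most
$$n^{O(1)}p^{N_g}M_g\,p^{-f_g+\eta n}\le n^{O(1)}p^{-\eta n}=o(1).$$
This proves $(*)$. Fix points for which it holds.

**Step 5: The flat set.** Let $\mathbf e_1,\dots,\mathbf e_r$ be the unit vectors of length $r$. The vectors $(y_{gi},\mathbf e_g)$ are linearly independent modulo $p$. Indeed, let $\lambda$ be a linear relation among them, and let $\mathbf u$ be any unit coefficient vector. By $(*)$, both $\mathbf u+\lambda$ and $\mathbf u-\lambda$ are unit vectors. Their sum is $2\mathbf u$, which forces $\lambda=0$.

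In particular, $A_g=\{y_{gi}:1\le i\le N_g\}$ has $N_g$ elements. The set
$$\mathcal Y=\bigcup_gA_g\times B_g$$
is contained in $S$, and its size is bounded below by (12).

It remains to show that $\mathcal Y$ is flat. Let a vertex $(y,b)$ be a real affine combination of points of $\mathcal Y$. The concatenation of the lists $B_g$ is flat and linearly independent. Hence $b\in B_h$ for some $h$, and the total coefficient of $A_g\times B_g$ is $1$ for $g=h$ and $0$ otherwise.

Thus $(y,\mathbf e_h)$ lies in the real span of the vectors $(y_{gi},\mathbf e_g)$. By (T), it lies in their span modulo $p$. By $(*)$, it is one of them. So $y\in A_h$, and $(y,b)\in\mathcal Y$.

Since $\gamma$ was arbitrary, Theorem 3.2 follows. $\square$
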